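\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,times}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\V}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sP}{\mathscr P}
\newcommand{\I}{\mathrm I}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\spt}{\operatorname{spt}}

\title{\textsc{Minimax Regret for Partial Monitoring:\\ A Short Proof of the Information Ratio Characterisation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
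\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{Lat22} that a generalised information ratio determines the exponent of the minimax regret in finite-action partial monitoring. The proof covers the standard regret with any latent space and Rustichini's regret with a finite latent space. The lower bound comes from telescoping one potential built from likelihood ratios, and needs no stopping times or cell decomposition. The argument also determines the minimax regret at every horizon, up to a logarithmic factor and an additive constant.
\end{abstract}

\section{Introduction}

A learner in a partial monitoring game pays for information with regret. \citet{Lat22} proved that the terms of this exchange in a single round determine the growth of the minimax regret $\Reg_n^\star$ over $n$ rounds. Informally, the exponent of $\Reg_n^\star$ is $1-1/\lambda_\star$, where $\lambda_\star$ is the threshold for $\lambda$ above which $[\text{regret}]^\lambda/[\text{information gain}]$ can be kept bounded over all priors. We reprove this theorem in full by way of the quantity
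\[
\Gamma_n=\sup_{\text{prior}}\ \inf_{\text{policy}}\ \frac{\text{expected regret}}{\text{information gain}+1/n}\,.
\]
The denominator measures how much of the game one round uses up, either by revealing the environment or by bringing the horizon closer. Two telescoping sums show that $\Gamma_n/5\le\Reg_n^\star\le O(\log n)\,\Gamma_n+O(1)$, and an elementary calculation identifies the exponent of $\Gamma_n$.

\paragraph{Setting}
A game consists of actions $[k]=\{1,\dots,k\}$, a latent space $\cZ$, a loss $\cL:[k]\times\cZ\to[0,1]$ and a signal function $\cS:[k]\times\cZ\to\Sigma$. Write $\cK$ for the finitely supported distributions on $\cZ$ and $\Delta_k$ for the distributions on $[k]$, which we call policies. The loss is extended bilinearly to $\cL(\pi,x)$, and $\cS(a,x)$ denotes the law of $\cS(a,z)$ for $z\sim x$.

The adversary fixes $x_1,\dots,x_n\in\cK$ in advance. In round $t$ the learner picks a policy $\pi_t$ as a function of the history $(a_1,\sigma_1,\dots,a_{t-1},\sigma_{t-1})$. Then $a_t\sim\pi_t$ and $z_t\sim x_t$ are drawn independently, and the learner sees $\sigma_t=\cS(a_t,z_t)$. Let
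\begin{equation}\label{eq:V}
\V(\pi,x)=\max_{y\in\cC(x)}\cL(\pi,y)\,,\qquad\qquad \V_\star(x)=\min_{\pi\in\Delta_k}\V(\pi,x)\,.
\end{equation}
In the \emph{standard setting}, $\cZ$ is arbitrary and $\cC(x)=\{x\}$. In the \emph{Rustichini setting} \citep{Rus99}, $\cZ$ is finite and $\cC(x)=\{y\in\cK:\cS(a,y)=\cS(a,x)\text{ for all }a\}$. The regret and minimax regret are\footnote{The introductory display in \citet{Lat22} has $a_t$ in place of $\pi_t$ and omits the factor $n$. The proofs there use \eqref{eq:regret}. Numbered references to that paper follow its arXiv version.}
\begin{equation}\label{eq:regret}
\Reg_n(x_1,\dots,x_n)=\E\left[\sum_{t=1}^n\V(\pi_t,x_t)\right]-n\V_\star\left(\frac1n\sum_{t=1}^nx_t\right),\qquad
\Reg_n^\star=\inf_{\text{learner}}\ \sup_{(x_t)}\ \Reg_n(x_1,\dots,x_n)\,.
\end{equation}

\paragraph{Related work}
The only earlier proof we know of is the original one. Its lower bound splits into two cases according to how much the learner explores, and uses stopping times and Pinsker's inequality. One case rests on a perturbation lemma \citep[Lemma 6]{Lat22}, whose proof in the Rustichini setting needs a cell decomposition, separation arguments and triangulations. The potential in Section~\ref{sec:lower} replaces all of this. Its upper bound adapts exploration by optimisation \citep{LG20}, and so involves mirror descent, loss estimators and Fenchel duality, none of which appear here.

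We keep four ideas from \citet{Lat22}. The linear pieces of $\V_\star$ serve as comparators, the information gain is read as the drift of a logarithmic barrier, the lower bound runs the learner against the mean of the prior, and an informative policy is mixed with a greedy one. The last is Lemma 5 of that paper, which credits a related result to \citet{KLVS21}.

Our upper bound uses a known method. It is the Bayesian analysis of \citet{RV16}, transferred to adversarial problems by minimax duality as in \citet{BDKP15} and \citet{LS19}; see also \citet[Theorem 5]{LG20}. We only adapt it to the nonlinear $\V$ and to $\Gamma_n$.

The quantity $\Gamma_n$ is a relative of the decision--estimation coefficient of \citet{FKQR21}, since bounding it amounts to balancing $\text{regret}-\gamma\cdot\text{information}$ against $\gamma/n$. Lower bounds for that coefficient also change measure from a reference environment. \citet{FRSS22} treat adversarial problems, with lower bounds that require observed rewards. \citet{FFGR23} treat hidden rewards under a PAC criterion, and \citet{CFHQRX24} give quantile lower bounds for general losses. We have not seen the potential of Section~\ref{sec:lower} used before.

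\paragraph{Notation}
Let $\sP_m(\cK)$ be the distributions on $\cK$ whose support $\spt(\mu)$ has at most $m$ points. For such $\mu$, put $\cS(a,\mu)=\cS(a,\sum_x\mu(x)x)$. Relative entropy is $\KL(P,Q)=\sum_\sigma P(\sigma)\log(P(\sigma)/Q(\sigma))$. We use $0\cdot\infty=0/0=c/\infty=0$ and $c/0=\infty$ for $c>0$. The history up to the end of round $t$ generates the $\sigma$-algebra $\cF_t$, and $\E_t=\E[\,\cdot\mid\cF_t]$. Every random variable below takes finitely many values.

\paragraph{Properties of $\V$}
Formula \eqref{eq:V} defines $\V(\pi,x)$ for all $\pi\in[0,\infty)^k$. We need the following routine facts, which are proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:V}
In either setting:
\begin{enumerate}
\item[(a)] $\V$ is convex, continuous and positively homogeneous in $\pi$, and concave in $x$.
\item[(b)] $\V_\star=\min_{i\in[m]}\ell_i$ for finitely many linear functions $\ell_i:\cK\to\R$. If $m$ is as small as possible, then $B=\sup_{x\in\cK}\max_{i\in[m]}(\ell_i(x)-\V_\star(x))$ is finite.
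\end{enumerate}
\end{lemma}

From now on $m$ is minimal and $\ell_1,\dots,\ell_m$ and $B$ are as in (b).

\section{Duality and the information ratio}

For $\pi\in\Delta_k$ and $\mu\in\sP_m(\cK)$, the instantaneous regret and the information gain are
\[
\Delta(\pi,\mu)=\sum_{x\in\spt(\mu)}\mu(x)\big(\V(\pi,x)-\V_\star(x)\big)\,,\qquad
\I(\pi,\mu)=\sum_{a=1}^k\pi(a)\sum_{x\in\spt(\mu)}\KL\big(\cS(a,\mu),\cS(a,x)\big)\,.
\]
The first lies in $[0,1]$ and is convex and continuous in $\pi$. The second lies in $[0,\infty]$ and is linear in $\pi$. For $\lambda>1$ and $n\ge1$, define
\[
\Psi_\star^\lambda=\sup_{\mu\in\sP_m(\cK)}\inf_{\pi\in\Delta_k}\frac{\Delta(\pi,\mu)^\lambda}{\I(\pi,\mu)}\,,\qquad\qquad
\Gamma_n=\sup_{\mu\in\sP_m(\cK)}\inf_{\pi\in\Delta_k}\frac{\Delta(\pi,\mu)}{\I(\pi,\mu)+1/n}\,,
\]
and let $\lambda_\star=\inf\{\lambda>1:\Psi_\star^\lambda<\infty\}$, with $\inf\emptyset=\infty$.

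\begin{theorem}[\textsc{main theorem}; \citealp{Lat22}, Theorem 3]\label{thm:main}
Every game in the standard or Rustichini setting satisfies
\[
\limsup_{n\to\infty}\frac{\log(1+\Reg_n^\star)}{\log(n)}=1-\frac1{\lambda_\star}\,.
\]
\end{theorem}

The original statement has $\log(\Reg_n^\star)$ in the numerator. The two agree whenever that logarithm is defined, because $\Reg_1^\star\le\Reg_n^\star\le n\Reg_1^\star$, so $\Reg_n^\star$ is either identically zero or bounded away from zero. Here the first inequality comes from constant sequences $(x_t)$, and the second from repeating one policy and the concavity of $\V_\star$.

We deduce Theorem~\ref{thm:main} from a bound that holds at each horizon and a lemma comparing the two ratios.

\begin{theorem}\label{thm:finite}
In either setting and for all $n\ge1$,
\[
\frac{\Gamma_n}{5}\le\Reg_n^\star\le\big(1+m\log(mn)\big)\Gamma_n+B\,.
\]
\end{theorem}

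\begin{lemma}\label{lem:ratio}
For $\lambda>1$, we have $\Psi_\star^\lambda<\infty$ if and only if $\Gamma_n=O(n^{1-1/\lambda})$.
\end{lemma}

\begin{proof}
Since $\I+1/n\ge\I^{1/\lambda}(1/n)^{1-1/\lambda}$, we have $\Gamma_n\le(\Psi_\star^\lambda)^{1/\lambda}n^{1-1/\lambda}$.

Conversely, suppose that $\Gamma_n<Cn^{1-1/\lambda}$ for all $n$. Fix $\mu\in\sP_m(\cK)$ and drop it from the notation. Let $\rho$ minimise $\Delta$ and put $\delta=\Delta(\rho)$. If $\delta=0$, then $\Delta(\rho)^\lambda/\I(\rho)=0$. Otherwise take $n=\lceil(2C/\delta)^\lambda\rceil$, so that $\Gamma_n<n\delta/2$. Then some policy $\pi$ has $2\Delta(\pi)\le n\delta\,\I(\pi)+\delta$. As $\delta\le\Delta(\pi)$, it follows that $\Delta(\pi)\le n\delta\,\I(\pi)$. With $p=\delta/\Delta(\pi)\in(0,1]$, the mixture $\pi'=p\pi+(1-p)\rho$ has $\Delta(\pi')\le2\delta$ and $\I(\pi')\ge p\,\I(\pi)\ge1/n$. Hence
\[
\Delta(\pi')^\lambda/\I(\pi')\le n(2\delta)^\lambda\le(4C)^\lambda+2^\lambda\,,
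\]
and this bound does not depend on $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:finite}, the left-hand side equals $\beta=\limsup_n\log(1+\Gamma_n)/\log(n)$, which lies in $[0,1]$ because $0\le\Gamma_n\le n$. By Lemma~\ref{lem:ratio}, $\Psi_\star^\lambda$ is finite when $1-1/\lambda>\beta$ and infinite when $1-1/\lambda<\beta$. Therefore $1-1/\lambda_\star=\beta$.
\end{proof}

\paragraph{Upper bound}
We use the classical minimax theorem in the following form \citep[Theorem 2]{Fan53}. Let $U$ be a compact convex subset of a Hausdorff topological vector space and let $U'$ be a convex set. If $f:U\times U'\to\R$ is convex and continuous in its first argument and affine in its second, then $\min_U\sup_{U'}f=\sup_{U'}\min_Uf$.

\begin{proof}[Proof of Theorem~\ref{thm:finite}, upper bound]
We pass to a Bayesian problem and then telescope the logarithm of a posterior.

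\medskip\noindent\textbf{Step 1: Minimax duality.}
Describe a learner by its realisation plan \citep{vS96}. That is, for $h$ in the set $\cH$ of histories of fewer than $n$ rounds, let $r_h(a)$ be the product of the probabilities with which the learner picks the actions in $h$ and then $a$. Plans are exactly the $r\in[0,1]^{\cH\times[k]}$ satisfying
\[
\sum_br_\emptyset(b)=1\qquad\text{and}\qquad\sum_br_{(h,a,\sigma)}(b)=r_h(a)\quad\text{for all }(h,a,\sigma)\in\cH\,,
\]
since a learner is recovered by playing $r_h/\|r_h\|_1$ at $h$ (and anything if $r_h=0$). So they form a convex set, which is compact in the product topology. By homogeneity,
\[
\E[\V(\pi_t,x_t)]=\sum_{h=(a_s,\sigma_s)_{s<t}}\V(r_h,x_t)\prod_{s<t}\cS(a_s,x_s)(\sigma_s)\,.
\]
The sum has finitely many nonzero weights, so the regret is convex and continuous in $r$. By the minimax theorem, it suffices to bound the expected regret when $X=(X_1,\dots,X_n)$ is drawn from a finitely supported prior on $\cK^n$ that is known to the learner.

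\medskip\noindent\textbf{Step 2: A noisy comparator.}
Let $\bar X=\frac1n\sum_tX_t$. Given $X$, and independently of the play, let $M$ be the least index minimising $\ell_i(\bar X)$ with probability $1-1/n$, and a uniform element of $[m]$ otherwise. Then
\begin{equation}\label{eq:noise}
\E\left[\sum_{t=1}^n\ell_M(X_t)\right]\le\E\big[n\V_\star(\bar X)\big]+B
\qquad\text{and}\qquad q_t(i):=\bbP(M=i\mid\cF_t)\ge\frac1{mn}\,.
\end{equation}
Let $Y_{ti}=\E[X_t\mid\cF_{t-1},M=i]\in\cK$, and let $\mu_t\in\sP_m(\cK)$ be the law of $Y_{ti}$ when $i\sim q_{t-1}$. These are determined before round $t$. So, for any fixed $\gamma>\Gamma_n$, the learner can choose $\pi_t$ with
\begin{equation}\label{eq:choice}
\Delta(\pi_t,\mu_t)\le\gamma\big(\I(\pi_t,\mu_t)+1/n\big)\,.
\end{equation}
Concavity of $\V(\pi_t,\cdot)$ and $\ell_i\ge\V_\star$ give
\begin{equation}\label{eq:jensen}
\E_{t-1}\big[\V(\pi_t,X_t)-\ell_M(X_t)\big]\le\sum_{i=1}^mq_{t-1}(i)\big(\V(\pi_t,Y_{ti})-\ell_i(Y_{ti})\big)\le\Delta(\pi_t,\mu_t)\,.
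\end{equation}

\noindent\textbf{Step 3: Telescoping.}
Given $\cF_{t-1}$, the action $a_t$ is independent of $(X_t,M)$. Bayes' law therefore gives $q_t(i)=q_{t-1}(i)\,\cS(a_t,Y_{ti})(\sigma_t)/\cS(a_t,\mu_t)(\sigma_t)$, and $\sigma_t$ has law $\cS(a_t,\mu_t)$ given $\cF_{t-1}$ and $a_t$. Hence
\[
\E_{t-1}\left[\sum_{i=1}^m\log\frac{q_{t-1}(i)}{q_t(i)}\right]
=\sum_{a=1}^k\pi_t(a)\sum_{i=1}^m\KL\big(\cS(a,\mu_t),\cS(a,Y_{ti})\big)\ge\I(\pi_t,\mu_t)\,,
\]
where the inequality allows for repetitions among the $Y_{ti}$. Summing over $t$ and using $q_0(i)/q_n(i)\le mn$ yields $\E\sum_t\I(\pi_t,\mu_t)\le m\log(mn)$. By \eqref{eq:noise}, \eqref{eq:jensen} and \eqref{eq:choice}, the expected regret is at most
\[
B+\E\left[\sum_{t=1}^n\Delta(\pi_t,\mu_t)\right]\le B+\gamma\big(1+m\log(mn)\big)\,.
\]
Now let $\gamma$ decrease to $\Gamma_n$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We run the learner against the mean of a prior $\mu$ and track a weight $W_t$ that starts at one. It becomes small when time runs out or when the signals rule out some point of $\spt(\mu)$. While it is large, the history is plausible under all of these points at once, so the learner is charged $\Delta(\pi_t,\mu)$. Its expected relative decrease in a round is at most $\I(\pi_t,\mu)+1/n$.

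\begin{proof}[Proof of Theorem~\ref{thm:finite}, lower bound]
Fix a learner and $\mu\in\sP_m(\cK)$. Put $y=\sum_x\mu(x)x$ and
\[
\gamma=\inf_{\pi\in\Delta_k}\frac{\Delta(\pi,\mu)}{\I(\pi,\mu)+1/n}\,.
\]
We show that $\sum_x\mu(x)\Reg_n(x,\dots,x)\ge\gamma/5$, which suffices. Throughout, $x$ ranges over $\spt(\mu)$. The sum is nonnegative, so assume $\gamma>0$. Then every $\KL(\cS(a,y),\cS(a,x))$ is finite. Since also $y\ge\mu(x)x$, the laws $\cS(a,x)$ and $\cS(a,y)$ have the same support.

\medskip\noindent\textbf{Step 1: The potential.}
All expectations refer to play against the constant sequence $(y,\dots,y)$. Define
\[
\Lambda_t(x)=\prod_{s=1}^t\frac{\cS(a_s,x)(\sigma_s)}{\cS(a_s,y)(\sigma_s)}\,,\qquad\qquad
W_t=e^{-t/n}\prod_{x}\Lambda_t(x)\,e^{1-\Lambda_t(x)}\,.
\]
Here $\Lambda_t(x)$ is the likelihood ratio of the history under $x$ relative to $y$, and is a positive martingale. Because $ue^{1-u}\le\min(1,eu)$ for $u>0$,
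\begin{equation}\label{eq:W}
W_0=1\,,\qquad W_n\le1/e\,,\qquad\Lambda_t(x)\ge W_t/e\quad\text{for every }x\,.
\end{equation}
The terms $1-\Lambda_t(x)$ in $\log W_t$ have no drift, so
\[
\E_{t-1}\left[\log\frac{W_{t-1}}{W_t}\right]
=\frac1n+\sum_x\E_{t-1}\left[\log\frac{\cS(a_t,y)(\sigma_t)}{\cS(a_t,x)(\sigma_t)}\right]
=\frac1n+\I(\pi_t,\mu)\,.
\]
Together with $1-u\le\log(1/u)$ at $u=W_t/W_{t-1}$, this gives
\begin{equation}\label{eq:drift}
\E_{t-1}[W_{t-1}-W_t]\le W_{t-1}\big(\I(\pi_t,\mu)+1/n\big)\le W_{t-1}\Delta(\pi_t,\mu)/\gamma\,.
\end{equation}

\noindent\textbf{Step 2: Telescoping.}
The policy $\pi_t$ is $\cF_{t-1}$-measurable and $\V\ge\V_\star$. A change of measure, followed by \eqref{eq:W} and \eqref{eq:drift}, shows that
\begin{align*}
\sum_x\mu(x)\Reg_n(x,\dots,x)
&=\sum_{t=1}^n\sum_x\mu(x)\,\E\Big[\Lambda_{t-1}(x)\big(\V(\pi_t,x)-\V_\star(x)\big)\Big]\\
&\ge\frac1e\sum_{t=1}^n\E\big[W_{t-1}\Delta(\pi_t,\mu)\big]
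\ge\frac\gamma e\,\E[W_0-W_n]
\ge\frac\gamma e\left(1-\frac1e\right)\ge\frac\gamma5\,.\qedhere
\end{align*}
\end{proof}

\section{Discussion}

The lower bound uses nothing about $\V$ except $\V\ge\V_\star$. This is why the Rustichini setting needs no separate treatment and why the constant does not depend on the game.

\paragraph{Stochastic adversaries}
Let $\Reg_n^{\mathrm{sto}}$ be the minimax regret when the adversary must play a constant sequence. Section~\ref{sec:lower} uses only such sequences, so
\[
\Reg_n^{\mathrm{sto}}\le\Reg_n^\star\le5\big(1+m\log(mn)\big)\Reg_n^{\mathrm{sto}}+B\qquad\text{for all }n\,.
\]
\citet{Lat22} observed that the two have the same upper exponent. The display compares them at every horizon.

\paragraph{Algorithms}
Our upper bound shows that a good learner exists, which is all that Theorem~\ref{thm:main} asserts. It does not supply an efficient one. For an explicit algorithm, exploration by optimisation as analysed by \citet{Lat22} remains the better tool.

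\appendix

\section{Proof of Lemma~\ref{lem:V}}\label{app:tech}

(a) As a function of $\pi$, $\V$ is a maximum of linear functions with coefficients in $[0,1]$, so it is convex, Lipschitz and positively homogeneous. It is concave in $x$ because $s\,\cC(x)+(1-s)\,\cC(x')\subset\cC(sx+(1-s)x')$ for $s\in[0,1]$.

\medskip\noindent(b) In the standard setting, $\V_\star=\min_a\cL(a,\cdot)$ has the required form. In any minimal representation, each $\ell_i$ is strictly smaller than the other pieces at some $y\in\cK$. Fix $x\in\cK$. At the point $y+s(x-y)$, for all small $s>0$, the function $\ell_i$ equals $\V_\star$ and hence some $\cL(a,\cdot)$. One action $a$ serves for two values of $s$, so linearity gives $\ell_i(x)=\cL(a,x)\in[0,1]$. Thus $B\le1$.

In the Rustichini setting, $\cC(x)$ is a polytope, and the minimax theorem gives $\V_\star(x)=\max_{y\in\cC(x)}\min_a\cL(a,y)$. So $\{(x,v)\in\cK\times\R:v\le\V_\star(x)\}$ is a projection of the polyhedron
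\[
\big\{(x,y,v)\in\cK\times\cK\times\R:\ \cS(a,y)=\cS(a,x)\text{ and }v\le\cL(a,y)\text{ for all }a\big\}\,.
\]
A projection of a polyhedron is a polyhedron (Fourier--Motzkin elimination). This one contains $\cK\times(-\infty,0]$, so it is cut out of $\cK\times\R$ by finitely many inequalities $v\le\ell_i(x)$ with $\ell_i$ affine. Affine functions on the simplex $\cK$ are linear and bounded, which proves (b). \qed

\end{document}
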